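# Connectedness of Efficient Solutions up to a Factor of Two in Multiple Criteria 0/1 Minimization with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott and Klamroth showed that a neighbourhood search may have to pass through dominated solutions in order to reach all efficient spanning trees or shortest paths. We ask how badly dominated these solutions have to be. For every 0/1 minimization problem with $Q$ nonnegative linear criteria, with adjacency defined by the edges of the underlying polyhedron, we prove that any two efficient solutions are joined by a path on which no solution is dominated by a factor of $2-2/(9Q)$. The best factor valid for all such problems is $2-\Theta(1/Q)$. For two criteria it is exactly the real root $1.3247\ldots$ of $x^3=x+1$. We also show that 2 is the best factor independent of $Q$ for the spanning tree problem and for the shortest path problem.

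## 1 Introduction and General Results

The subject of this paper is the problem

$$\min\ c(X)=(c^1(X),\ldots,c^Q(X))\qquad\text{s.t. } X\in\mathcal X ,$$

where $\mathcal X$ is a nonempty family of subsets of a finite set $E$, the costs $c^q:E\to\mathbb R_+$ are nonnegative, and $c^q(X)=\sum_{e\in X}c^q(e)$. An *instance* consists of these data and a polyhedron $P\subseteq\mathbb R^E_+$ whose extreme points are exactly the incidence vectors of the solutions $X\in\mathcal X$. Two solutions are *adjacent* if they are joined by an edge of $P$.

For $s$–$t$ paths in a directed graph, $P$ is the set of nonnegative unit flows from $s$ to $t$. In our other examples it is the convex hull of the solutions. In particular, two spanning trees are adjacent if they differ by the exchange of one edge.

Vectors are compared componentwise. A solution $X$ is *efficient* if no solution $Y$ satisfies $c(Y)\le c(X)$ and $c(Y)\ne c(X)$. It is *supported* if it minimizes a weighted sum of the criteria with positive weights. The *efficiency graph* is the adjacency graph of the efficient solutions. The supported solutions lie in one of its components, see Isermann [8] for linear programs and Ehrgott [3] for matroids. The other efficient solutions need not lie in this component.

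**Theorem 1 ([4])** *The efficiency graphs of the spanning tree problem and of the shortest path problem can be disconnected, even for $Q=2$.*

Gorski, Klamroth and Ruzika [6] extended this to many other problems, including knapsack and assignment problems. Connectedness is known under special assumptions, for example for bicriteria matroid problems with one binary criterion [7]. A recent overview is given in [1]. One response to Theorem 1 is to enlarge the neighbourhood, as in the experiments of Paquete and Stützle [11]. We keep the neighbourhood and ask how deep the valleys between the components are.

**Definition 1** *Let $\alpha\ge1$. A solution $X$ is $\alpha$-dominated if some solution $Y$ satisfies $\alpha c(Y)\le c(X)$ and $\alpha c(Y)\neq c(X)$. Otherwise it is $\alpha$-efficient. The adjacency graph of the $\alpha$-efficient solutions is denoted by $\mathcal{EG}_\alpha$. The depth of an instance is the infimum of all $\alpha\ge1$ for which the efficient solutions lie in one component of $\mathcal{EG}_\alpha$.*

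Thus $\mathcal{EG}_1$ is the efficiency graph, and $\mathcal{EG}_\alpha$ grows with $\alpha$. Let $D(Q)$ be the supremum of the depths of all instances with $Q$ criteria. Let $D^T(Q)$ and $D^P(Q)$ be the suprema over spanning tree and shortest path instances. All three are nondecreasing in $Q$, because a criterion may be repeated.

We have not found this quantity in the literature. The closest quantitative result is that the supported solutions approximate every solution within a factor of $Q$, and that this factor is best possible (Glaßer et al. [5], Bazgan et al. [2]). The same argument applies to our question. An efficient solution $T$ with positive objective values is within a factor of $Q$ of the optimum for the weights $1/c^q(T)$. Simplex steps therefore lead from $T$ to a supported solution through $Q$-efficient solutions. Our results show that the depth, unlike the approximation factor, stays bounded as $Q$ grows.

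**Theorem 2** *Let $\rho=1.3247\ldots$ be the real root of $x^3=x+1$. In every instance with two criteria the efficient solutions lie in one component of $\mathcal{EG}_\rho$. Moreover $D(2)=\rho$.*

**Theorem 3** *In every instance with $Q$ criteria the efficient solutions lie in one component of $\mathcal{EG}_{2-2/(9Q)}$. Moreover*

$$2-\frac8Q\ \le\ D(Q)\ \le\ 2-\frac2{9Q}.$$

The lower bound in Theorem 2 uses a set family constructed for the purpose, and that in Theorem 3 uses set partitioning problems. For the two problems of Theorem 1 we obtain the same limit as $Q\to\infty$, approached at a polynomial rate.

**Theorem 4** *Both $D^T(Q)$ and $D^P(Q)$ lie between $2-8Q^{-1/20}$ and $2-2/(9Q)$.*

Two ingredients have precedents. Moving inside the union of two solutions is a standard source of a factor 2 in single criterion reconfiguration [9]. This is not sufficient here, because a solution contained in the union of two efficient solutions can be dominated by an arbitrarily large factor. We combine it with an extremal choice of the componentwise maximum of two cost vectors, in the spirit of the Scarf complex and the Buchberger graph [10].

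## 2 The Depth of Combinatorial Problems

### 2.1 Two Lemmas and an Example

For fixed $\alpha$ we call two efficient solutions *separated* if they lie in different components of $\mathcal{EG}_\alpha$. None of our notions changes when a criterion is multiplied by a positive number. The upper bounds rest on Lemma 1 and the lower bounds on Lemma 2.

**Lemma 1** *Let $T$ and $S$ be separated and let $w:E\to\mathbb R_+$. Then there is an $\alpha$-dominated solution $X\subseteq T\cup S$ with $w(X)\le\max\{w(T),w(S)\}$.*

**Proof:**
The set $F=\{x\in P\mid x_e=0\text{ for }e\notin T\cup S\}$ is a face of $P$ on which $w$ is bounded below. From each of $T$ and $S$ the simplex method leads along edges of $F$, without increasing $w$, to the face of $F$ on which $w$ is minimal. The extreme points of that face are connected by its bounded edges. Hence there is a path from $T$ to $S$ whose nodes are subsets of $T\cup S$ of weight at most $\max\{w(T),w(S)\}$. Since $T$ and $S$ are separated, one of these nodes is $\alpha$-dominated. □

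**Lemma 2** *Let $\mathcal R\subseteq\mathcal X$ contain some, but not all, efficient solutions. Suppose that every $X\notin\mathcal R$ adjacent to a member of $\mathcal R$ satisfies $c(X)\ne0$ and $\alpha c(Y)\le c(X)$ for some solution $Y$. Then the depth is at least $\alpha$.*

**Proof:**
For $1\le\alpha'<\alpha$ every such $X$ is $\alpha'$-dominated, so no path in $\mathcal{EG}_{\alpha'}$ leaves $\mathcal R$. □

A *chain of $r$ bundles* has nodes $v_0,\ldots,v_r$ and, for each $p$, a bundle of parallel edges from $v_{p-1}$ to $v_p$. Its spanning trees and its $v_0$–$v_r$ paths are the sets consisting of one edge from each bundle. In both problems $P$ is a product of simplices, and two solutions are adjacent if they differ in exactly one bundle.

**Example 1** Let $0<\delta<1/12$ and take two bundles with edge costs

$$(0,6),\ (1,5),\ (5,1),\ (6,0),\ (3+5\delta,3+5\delta)\qquad\text{and}\qquad(0,2),\ (2,0),\ (1+7\delta,1+7\delta).$$

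Let $T$ consist of the last edge of each bundle. It is efficient, since both of its objective values are below 5 and every other solution has one of at least 5. Up to interchanging the criteria, its neighbours cost $(3+5\delta,5+5\delta)$, $(1+7\delta,7+7\delta)$ and $(2+7\delta,6+7\delta)$. There are solutions of cost $(3,5)$, $(1,7)$ and $(2,6)$. Lemma 2 with $\mathcal R=\{T\}$ shows that the depth is at least $1+\delta$. Hence $D^T(2)$ and $D^P(2)$ are at least $13/12$.

### 2.2 The Bicriteria Problem

Theorem 2 follows from Lemma 3 and Example 2.

**Lemma 3** *If $Q=2$ and $\alpha=\rho$, then no two efficient solutions are separated.*

**Proof:**
We recall why the supported solutions lie in one component. For $0<\lambda<1$ the solutions minimizing $\lambda c^1+(1-\lambda)c^2$ are efficient and are the extreme points of a face. They therefore belong to one component. Each solution is optimal for a closed subset of $(0,1)$, and there are finitely many solutions, so this component does not depend on $\lambda$.

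Suppose that an efficient solution $T$ lies in another component. Both of its objective values are positive, for otherwise $T$ would be lexicographically minimal and hence supported. Scale the criteria so that $c(T)=(1,1)$. Let $S$ minimize $f=c^1+c^2$, and write $c(S)=(s_1,s_2)$. Then $T$ and $S$ are separated. As $S$ does not dominate $T$, we may assume $s_1\ge1$. Put $s=s_1+s_2-1\ge s_2$.

By the choice of $S$ and the efficiency of $T$, every $\alpha$-dominated solution $X$ satisfies

$$f(X)>\alpha(1+s)\qquad\text{and}\qquad\max\{c^1(X),c^2(X)\}\ge\alpha. \tag{1}$$

We apply Lemma 1 with three different weights.

The weight $w=f$ gives $\alpha(1+s)<2$. In particular $\alpha s<1$ and $s<1$.

The weight $w=c^1$ gives an $\alpha$-dominated $X$ with $c^1(X)\le s_1\le1+s$ and $c^2(X)\le1+s_2\le1+s$. Thus $s\ge\alpha-1$ by (1).

For the third weight put

$$\kappa=\frac{\alpha(1-s)}{\alpha-1}=1+\frac{1-\alpha s}{\alpha-1}>1,\qquad g(X)=c^1(X)+\kappa\,c^2(X\setminus T).$$

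Every $\alpha$-dominated $X$ has $g(X)\ge\alpha$. This is clear if $c^1(X)\ge\alpha$. Otherwise (1) gives $d:=c^2(X\setminus T)\ge c^2(X)-1\ge\alpha-1$, and

$$g(X)=f(X)-c^2(X)+\kappa d>\alpha(1+s)-1+(\kappa-1)d\ge\alpha .$$

We also have $g(T)=1$ and $g(S)\le s_1+\kappa s_2\le1+\kappa s$. The nonnegative weight $w=\kappa s f+(1-s)g$ therefore satisfies

$$w(S)\le\kappa s(1+s)+(1-s)(1+\kappa s)=2\kappa s+1-s=w(T).$$

Lemma 1 now yields $\kappa s\alpha(1+s)+(1-s)\alpha<2\kappa s+1-s$. After division by $\kappa s$ this reads

$$\alpha+\alpha s+\frac{(\alpha-1)^2}{\alpha s}<2 .$$

The function $x+(\alpha-1)^2/x$ increases for $x\ge\alpha-1$, and $\alpha s\ge\alpha(\alpha-1)$. Hence $\alpha^2+(\alpha-1)/\alpha<2$, that is, $\alpha^3<\alpha+1$. This contradicts $\alpha=\rho$. □

**Example 2** Let $h=m/n\in(0,1)$ be rational and let $\eta>0$. Take six disjoint sets $T_1,T_2,S_1,S_2,S_1',S_2'$ of $n^2$ elements each, and put $T=T_1\cup T_2$, $S=S_1\cup S_2$, $S'=S_1'\cup S_2'$. The elements of a set with index $q$ have equal costs, which are nonzero only in criterion $q$. We choose them so that

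$$c(T)=(1,1),\qquad c(S)=(1+\eta,\rho-1),\qquad c(S')=(\rho-1,1+\eta).$$

The solutions are $T$, $S$, $S'$, all subsets of $T\cup S$ of the two types in Table 1, and the corresponding subsets of $T\cup S'$ with the indices 1 and 2 interchanged.

| Type | $T_1$ | $T_2$ | $S_1$ | $S_2$ | Cost |
|---|---|---|---|---|---|
| I | $1$ | $h$ | $(1-h)^2$ | $0$ | $(1+(1-h)^2(1+\eta),\ h)$ |
| II | $0$ | $1$ | $h$ | $1$ | $(h(1+\eta),\ \rho)$ |

Table 1: Fraction of each set contained in a solution of type I or II

Every solution other than $T$ has an objective value above 1, so $T$ is efficient. It is not the only efficient solution, because $c^2(S)<1$.

With $\tau=(1-h)/(2-h)$ we have

$$(1-\tau)\,(1,h,(1-h)^2,0)+\tau\,(0,1,h,1)=(1-\tau,1-\tau,\tau,\tau).$$

Averaging over all solutions of each type, we see that a point of the segment between $T$ and $S$ is a convex combination of other extreme points. Thus $T$ is not adjacent to $S$, and by symmetry not to $S'$.

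Now let $h\to\rho(\rho-1)=0.430\ldots$ and $\eta\to0$. From $\rho^3=\rho+1$ we get $1-\rho(\rho-1)=\rho^2(\rho-1)$ and $\rho^4(\rho-1)=1$, so $(1-h)^2\to\rho-1$. The costs of types I and II therefore tend to $\rho\,(1,\rho-1)$ and $\rho\,(\rho-1,1)$. For any fixed $\alpha<\rho$, every neighbour of $T$ eventually costs at least $\alpha c(S)$ or at least $\alpha c(S')$. Lemma 2 with $\mathcal R=\{T\}$ gives $D(2)\ge\rho$.

### 2.3 Generalization to Q Criteria

For $1<\alpha<2$ put $a_0=0$ and $a_j=\alpha^{-1}+\cdots+\alpha^{-j}$. Then

$$\alpha a_{j+1}=1+a_j,\qquad a_j-1=\frac{(2-\alpha)-\alpha^{-j}}{\alpha-1}. \tag{2}$$

Both bounds in Theorem 3 come from the following process. If $c(T)=\mathbf 1$ and $S$ is separated from $T$, Lemma 1 leads to a new solution of cost at most $(\mathbf 1+c(S))/\alpha$. Under repetition, an objective value needs about $\log_2\frac1{2-\alpha}$ steps to climb from 0 to 1. We choose the weights in Lemma 1 so that only about half of the climbing criteria can continue at each step.

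**Lemma 4** *If $\alpha=2-\epsilon$ with $\epsilon=2/(9Q)$, then no two efficient solutions are separated.*

**Proof:**
Assume the contrary. Write $c^J=\sum_{q\in J}c^q$. An $\alpha$-dominated solution is $\alpha$-dominated by an efficient one. So for every separated pair $T',S'$ and every set $J$ of criteria, Lemma 1 provides an efficient $Y$ with

$$\alpha c(Y)\le c(T')+c(S'),\qquad\alpha c^J(Y)\le\max\{c^J(T'),c^J(S')\}. \tag{3}$$

Choose a separated pair $T,S$ for which the componentwise maximum $u=\max\{c(T),c(S)\}$ has as few positive entries as possible. Subject to this, minimize the product of the positive entries. We have $u\ne0$ by Lemma 1, since a solution of cost 0 is not $\alpha$-dominated.

Let $J_0=\{q\mid u_q>0\}$. By (3), all solutions constructed below have cost 0 outside $J_0$. We index their cost vectors by $J_0$ and scale so that $u=\mathbf 1$. The choice of $T,S$ and the inequality between the arithmetic and geometric means give

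$$\operatorname{mean}\big(\max\{c(T'),c(S')\}\big)\ge1 \tag{4}$$

for every separated pair $T',S'$ with cost 0 outside $J_0$.

Let $K$ be the least integer with $x:=\epsilon\alpha^K>1/3$. Then $K\ge1$ and $x<2/3$, and $a_K<1$ by (2). Put

$$\beta=\frac1{\alpha-1},\qquad\theta_j=\beta\,(1-\epsilon\alpha^{K-j})\quad(1\le j\le K).$$

Then $\beta>1$, $\alpha\beta=1+\beta$, $\theta_j>0$, $\alpha\theta_{j+1}=1+\theta_j$ and $\theta_K=1$. We construct efficient solutions $S_1,\ldots,S_K$ such that, with $J_j=\{q\in J_0\mid c^q(S_j)\ge\theta_j\}$,

- (a) $T$ and $S_j$ are separated;
- (b) $c(S_j)\le\beta\mathbf 1$ and $\operatorname{mean}(c(S_j))\le a_j$;
- (c) $\alpha\theta_j|J_j|\le\beta|J_{j-1}|$.

Let $S_1$ be given by (3) for $T$, $S$ and $J_0$. Then $c(S_1)\le(2/\alpha)\mathbf 1\le\beta\mathbf 1$ and $\alpha c^{J_0}(S_1)\le|J_0|$, which imply (b) and (c). The solution $S_1$ is separated from $T$ or from $S$. Interchanging these two if necessary, we obtain (a).

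For $1\le j<K$ let $S_{j+1}$ be given by (3) for $T$, $S_j$ and $J_j$. With $v=(\mathbf 1+c(S_j))/\alpha$ we have

$$c(S_{j+1})\le v\le\beta\mathbf 1,\qquad\operatorname{mean}(v)\le a_{j+1}<1,$$

which gives (b). The inequality $c(S_j)\le\beta\mathbf 1$ also implies $c(S_j)\le v$. By (4), $S_j$ and $S_{j+1}$ are not separated, and (a) follows. If $q\notin J_j$, then $c^q(S_{j+1})<(1+\theta_j)/\alpha=\theta_{j+1}$. Thus $J_{j+1}\subseteq J_j$, and (3) yields (c):

$$\alpha\theta_{j+1}|J_{j+1}|\le\alpha c^{J_j}(S_{j+1})\le\beta|J_j| .$$

The set $J_K$ is not empty. Otherwise all entries of $c(S_K)$ would be below 1. Then (4), applied to $T$ and $S_K$, would force $c(T)=\mathbf 1$, and $S_K$ would dominate $T$. Multiplying the inequalities (c), we obtain

$$Q\ \ge\ \alpha^K\prod_{i=0}^{K-1}(1-\epsilon\alpha^i)\ \ge\ \alpha^K\Big(1-\epsilon\,\frac{\alpha^K-1}{1-\epsilon}\Big)\ =\ \alpha^K\,\frac{1-x}{1-\epsilon}.$$

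Hence $\epsilon Q\ge x(1-x)>2/9$, a contradiction. □

For the remaining lower bounds let $k\ge2$ and $\alpha=2-2^{1-k}$. Then $\alpha^{k-1}(2-\alpha)<1$, whereas $\alpha^k(2-\alpha)=2(1-2^{-k})^k>2(1-k2^{-k})\ge1$. By (2),

$$a_{k-1}<1<a_k. \tag{5}$$

**Example 3** Let $Q=2^{k+1}$ and $U=\{1,\ldots,Q\}$, and let $\chi(I)$ denote the incidence vector of $I\subseteq U$. Consider the set partitioning problem on $U$ with the following columns, several of which may cover the same set.

- For each $q\in U$ there is a singleton column covering $\{q\}$, of cost $\chi(\{q\})$.
- For each chain $I_0\supset\cdots\supset I_k$ in $U$ with $|I_j|=2^{k-j}$ there is a column covering $U\setminus I_0$, of cost $\sum_{j=1}^k\alpha^{-j}\chi(I_j)$.

The partition $T$ into singletons costs $\mathbf 1$. It is efficient, since each chain column has a cost entry $a_k>1$.

For a chain column $b$ let $X_b$ consist of $b$ and the singletons of its set $I_0$. Apart from $T$ and the $X_b$, every solution consists of two chain columns $b,b'$. Such a solution is not adjacent to $T$, because the midpoint between it and $T$ is also the midpoint between $X_b$ and $X_{b'}$. Thus every neighbour of $T$ is some $X_b$.

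Given $b$, choose $H\subset U$ containing exactly half of each of $U,I_0,\ldots,I_{k-1}$. This is possible because these sets are nested and of even size. The columns of the chain $H\supset H\cap I_0\supset\cdots\supset H\cap I_{k-1}$ and of the analogous chain for $U\setminus H$ form a solution $Y$ with

$$\alpha c(Y)=\sum_{j=0}^{k-1}\alpha^{-j}\chi(I_j)\ \le\ \sum_{j=0}^{k}\alpha^{-j}\chi(I_j)=c(X_b).$$

As $c(Y)$ has zero entries, $T$ is not the only efficient solution. Lemma 2 gives $D(2^{k+1})\ge2-2^{1-k}$.

For $Q\ge8$ the choice $k=\lfloor\log_2Q\rfloor-1$ yields $D(Q)\ge2-8/Q$, and for $Q<8$ this bound is trivial. Together with Lemma 4 this proves Theorem 3.

### 2.4 The Spanning Tree and Shortest Path Problems

In Example 3 the way in which $T$ is split into two parts can be chosen anew for every neighbour. In a chain of bundles the parts are fixed, and edges of different solutions can be combined freely. We therefore enclose $T$ in a larger set $\mathcal R$.

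Each dominating solution will have two special blocks of criteria. On the first block its cost exceeds 1, which keeps $T$ efficient. On the second block the cost climbs through $a_0,a_1,\ldots$ until that block can replace the first. The remaining criteria serve to penalize combinations of edges from different dominating solutions.

Let $k\ge3$ and

$$\alpha=2-2^{1-k},\qquad r=2^{2k},\qquad N=2^{18k},\qquad Q=rN=2^{20k},\qquad n_j=8^jr .$$

Write $[r]=\{1,\ldots,r\}$. Give each criterion a *position* in $[r]$, with $N$ criteria at each position. Bundle $p$ contains an edge $t_p$ of cost 1 in the criteria at position $p$ and of cost 0 in all others. Thus $T=\{t_1,\ldots,t_r\}$ costs $\mathbf 1$.

**Definition 2**

1. *For $0\le j\le2k$, a block of level $j$ is a set $C$ consisting of $n_j$ criteria at each of $2^j$ positions. The set of these positions is denoted by $\operatorname{pos}C$.*
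2. *A label is a tuple $g=(i,A,B,W)$, where $0\le i<k$, the sets $A$ and $B$ are disjoint blocks of levels $k-i$ and $2k-i$, and $W\subseteq[r]$ has at least $3r/4$ elements.*
3. *The vector $y_g\in\mathbb R^Q_+$ equals $a_k$ on $A$, $a_i$ on $B$, $1/\alpha$ on the other criteria with position in $W$, and $0$ elsewhere.*

**Lemma 5** *One can choose a map $\varphi_g:\{1,\ldots,Q\}\to[r]$ for each label $g=(i,A,B,W)$ so that the following hold.*

1. *Let $C\in\{A,B\}$, and consider the criteria of $C$ at any one of its positions. The map $\varphi_g$ distributes one quarter of them evenly over $\operatorname{pos}A$, another quarter evenly over $\operatorname{pos}B$, and the remaining half evenly over $[r]$.*
2. *Let $g\ne h$ and $p,p',p''\in[r]$. At least $n_k$ criteria $q$ at position $p''$ lie outside the blocks of $g$ and $h$ and satisfy $\varphi_g(q)=p$ and $\varphi_h(q)=p'$.*

**Proof:**
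The blocks of a label have levels $j\ge1$. For these $n_j/4$ is divisible by $r$, and hence by $|\operatorname{pos}A|$ and $|\operatorname{pos}B|$. So we can define $\varphi_g$ on $A\cup B$ as required in part 1. Choose all other values of all maps independently and uniformly in $[r]$.

Fix $g\neq h$ and $p,p',p''$. The four blocks contain at most $4n_{2k}\le N/2$ criteria at position $p''$. The number counted in part 2 is therefore binomially distributed with mean $\mu\ge N/(2r^2)=2^{14k-1}\ge2n_k$. By Chernoff's inequality it is below $\mu/2$ with probability at most $e^{-\mu/8}\le\exp(-2^{14k-4})$.

A block has at most $2^{10k}$ elements, and its size is determined by its level. The number $L$ of labels thus satisfies

$$\log_2L\le\log_2k+r+2\cdot2^{10k}\log_2Q\le41k\,2^{10k}.$$

There are at most $L^2r^3\le\exp(60k\,2^{10k})$ choices of $g,h,p,p',p''$. Since $2^{4k-4}>60k$ for $k\ge3$, part 2 holds with positive probability. □

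Fix such maps. For each label $g$ and each $p\in[r]$ add an edge $e_{g,p}$ to bundle $p$, with

$$c^q(e_{g,p})=\begin{cases}y_g(q)&\text{if }\varphi_g(q)=p,\\0&\text{otherwise.}\end{cases}$$

For $Z\subseteq[r]$ let $X(g,Z)$ use $e_{g,p}$ for $p\in Z$ and $t_p$ for $p\notin Z$. Then $X(g,\emptyset)=T$, and $X(g,[r])$ has cost $y_g$. We call $Z$ *small* for $g=(i,A,B,W)$ if

$$|Z\cap\operatorname{pos}A|<\tfrac12|\operatorname{pos}A|,\qquad|Z\cap\operatorname{pos}B|<\tfrac12|\operatorname{pos}B|,\qquad|Z|<\tfrac14r. \tag{6}$$

The right-hand sides are positive integers. Let $\mathcal R$ consist of all $X(g,Z)$ for which $Z$ is small for $g$.

**Lemma 6** *If $X\notin\mathcal R$ is adjacent to a member of $\mathcal R$, then $c(X)\ne0$ and $\alpha y_{g'}\le c(X)$ for some label $g'$.*

**Proof:**
Let $Z=\{p\mid t_p\notin X\}$. Then $1\le|Z|\le r/4$. Put $W'=[r]\setminus Z$. We have $c^q(X)\ge1$ for every criterion with position in $W'$, so $c(X)\ne0$. It suffices to find a label $g'=(i',A',B',W')$ such that $c^q(X)\ge\alpha a_k$ on $A'$ and $c^q(X)\ge\alpha a_{i'}$ on $B'$.

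In particular, it suffices to find a block $A'$ of level $k$ on which $c^q(X)\ge\alpha a_k$. We can then take $i'=0$ and any block $B'$ of level $2k$ disjoint from $A'$.

*Case 1: $X=X(g,Z)$ for a label $g=(i,A,B,W)$.*
Let $X(h,Z')$ be a neighbour of $X$ with $Z'$ small for $h$, and let $p$ be the bundle in which the two differ. Then $Z\setminus\{p\}=Z'\setminus\{p\}$, and if this set is nonempty, then $h=g$. In either case $Z\setminus\{p\}$ is small for $g$, while $Z$ is not. Hence $Z$ satisfies all three conditions (6) with $\le$, and at least one with equality.

Let $C\in\{A,B\}$ have level $j$. At least $2^{j-1}$ positions of $C$ lie outside $Z$. By part 1 of Lemma 5 and the equality in (6), at each of them at least $n_j/8=n_{j-1}$ criteria of $C$ are mapped into $Z$ by $\varphi_g$. For these criteria $c^q(X)=1+y_g(q)$. We obtain blocks $A^*\subset A$ and $B^*\subset B$, each one level lower, with

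$$c^q(X)=1+a_k>\alpha a_k\ \text{ on }A^*,\qquad c^q(X)=1+a_i=\alpha a_{i+1}\ \text{ on }B^*.$$

If $i+1<k$, take $g'=(i+1,A^*,B^*,W')$. If $i+1=k$, then $B^*$ has level $k$, and we take $A'=B^*$.

*Case 2: $X$ contains edges $e_{g,p}$ and $e_{h,p'}$ with $g\ne h$.*
At least $r/4\ge2^k$ positions belong to $W'$ and to the sets $W$ of both $g$ and $h$. By part 2 of Lemma 5, each of them has $n_k$ criteria with $c^q(X)\ge1+2/\alpha$. By (2) and (5),

$$1+2/\alpha>2>1+a_{k-1}=\alpha a_k .$$

These criteria contain the required block $A'$ of level $k$. □

**Proof of Theorem 4:**
The upper bound is Lemma 4. For the lower bound consider the chain of bundles just constructed. By part 1 of Lemma 5, every edge $e_{g,p}$ has a cost entry $a_k>1$. Hence $T\in\mathcal R$ is efficient.

Every member of $\mathcal R$ contains more than $3r/4$ edges of $T$, so the sum of its objective values exceeds $3Q/4$. Since $\alpha\ge7/4$ and $a_k<2$, the entries of $y_g$ add up to at most $4Q/7+4\cdot2^{10k}<3Q/4$. A solution minimizing the sum of all criteria is therefore an efficient solution outside $\mathcal R$.

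By Lemmas 2 and 6 the depth is at least $2-2^{1-k}$, for both problems. For arbitrary $Q\ge2^{60}$ take $k=\lfloor(\log_2Q)/20\rfloor$, so that $2^{1-k}<4Q^{-1/20}$. For $Q<2^{60}$ the claimed lower bound is below 1. □

Parallel edges can be avoided. Subdivide every edge, giving its cost to one half and cost 0 to the other. This does not change the path problem. A spanning tree of the new graph contains both halves of exactly one edge of each bundle, and so determines an old solution of no greater cost. Adjacent trees determine equal or adjacent solutions, and every old solution is determined by a tree of equal cost. Lemma 2 then applies to the set of trees that determine members of $\mathcal R$.

## 3 Conclusions and Future Research

For nonnegative costs, neighbourhood search becomes exact once a fixed tolerance is allowed. Start a list with any efficient solution. Process each listed solution once, and add all its neighbours to the list unless it is $\alpha$-dominated by a listed solution. By Theorems 2 and 3 the final list contains every efficient solution if $\alpha\ge2-2/(9Q)$, or if $Q=2$ and $\alpha\ge\rho$. This gives no bound on the running time, since there may be exponentially many $\alpha$-efficient solutions. Conversely, Theorem 4 shows that for fixed $\alpha<2$ no search along the edges of $\mathcal{EG}_\alpha$ from one starting solution is exact for all $Q$, even for spanning trees or shortest paths.

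Two questions on these problems remain open. For two criteria we know only that $D^T(2)$ and $D^P(2)$ lie between $13/12$ and $\rho$. For many criteria, $2-D^T(Q)$ and $2-D^P(Q)$ are bounded above and below by powers of $Q$, but we have not determined the exponents. The value $1/20$ was not optimized, and it would be interesting to know whether either problem attains the rate $1/Q$ of set partitioning.

## References

[1] O. Bachtler, F. Fritz, and S. Ruzika. An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615, 2026.

[2] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory of Computing Systems*, 66:395–415, 2022.

[3] M. Ehrgott. On matroids with multiple objectives. *Optimization*, 38:73–84, 1996.

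[4] M. Ehrgott and K. Klamroth. Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European Journal of Operational Research*, 97:159–166, 1997.

[5] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek. Approximability and hardness in multi-objective optimization. In *Programs, Proofs, Processes (CiE 2010)*, LNCS 6158, pages 180–189. Springer, 2010.

[6] J. Gorski, K. Klamroth, and S. Ruzika. Connectedness of efficient solutions in multiple objective combinatorial optimization. *Journal of Optimization Theory and Applications*, 150:475–497, 2011.

[7] J. Gorski, K. Klamroth, and J. Sudhoff. Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709, 2021.

[8] H. Isermann. The enumeration of the set of all efficient solutions for a linear multiple objective program. *Operational Research Quarterly*, 28:711–725, 1977.

[9] T. Ito, E.D. Demaine, N.J.A. Harvey, C.H. Papadimitriou, M. Sideri, R. Uehara, and Y. Uno. On the complexity of reconfiguration problems. *Theoretical Computer Science*, 412:1054–1065, 2011.

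[10] E. Miller and B. Sturmfels. *Combinatorial Commutative Algebra*. Springer, 2005.

[11] L. Paquete and T. Stützle. Clusters of non-dominated solutions in multiobjective combinatorial optimization: An experimental analysis. In *Multiobjective Programming and Goal Programming*, pages 69–77. Springer, 2009.
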